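# The Exact Margin Guarantee of a Loss Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Rosset, Zhu and Hastie gave a sufficient condition for a monotone loss to yield maximum margin separators as $l_p$ regularization vanishes. They conjectured that it is also necessary for convex losses. We compute exactly the fraction of the maximum margin that a loss guarantees on all separable data, without assuming convexity, continuity or monotonicity. The fraction does not depend on $p$ and can be any number in $[0,1]$. The case where it equals 1 characterizes the margin maximizing losses and proves the conjecture, with convexity removed. For convex losses we also find the exact fraction at each sample size. Finally, we obtain the exact guarantee of monotone multi-class losses.

## 1 Introduction

Consider a sample $\{\mathbf x_i,y_i\}_{i=1}^n$ with $y_i\in\{-1,+1\}$ and a finite dictionary $h=(h_1,\dots,h_d)$. Put $z_i=y_ih(\mathbf x_i)$, so that a model $\beta\in\mathbb R^d$ has margins $z_i'\beta$. Fix $1\le p<\infty$ and write $\|\cdot\|$ for the $l_p$ norm. Given a loss $C$, a *solution* at $\lambda>0$ is any global minimizer

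$$\hat\beta(\lambda)\in\arg\min_\beta\; L(\beta)+\lambda\|\beta\|^p,\qquad L(\beta)=\sum_iC(z_i'\beta).\tag{1}$$

Let $M(\beta)=\min_iz_i'\beta$ and $\gamma=\max_{\|\beta\|=1}M(\beta)$. All samples below are separable, meaning $\gamma>0$. The fraction of the maximum margin attained by $\beta$ is $r(\beta)=[M(\beta)]_+/(\gamma\|\beta\|)$, with $r(0)=0$. We study the *margin guarantee*

$$\rho(C)=\inf_{\text{samples}}\ \liminf_{\lambda\to0}\ \inf_{\hat\beta(\lambda)}r(\hat\beta(\lambda)),\tag{2}$$

and its version $\rho_n(C)$ for samples of size $n$. We have $\rho(C)=1$ exactly when, on every sample, every limit direction of the solutions maximizes the margin. Such a loss is called *margin maximizing*.

Rosset, Zhu and Hastie [6, Theorem 2.1] proved that a non-increasing loss is margin maximizing if, for some $0<T\le\infty$,

$$\lim_{t\nearrow T}\frac{C((1-\epsilon)t)}{C(t)}=\infty\qquad\text{for all }\epsilon>0.\tag{3}$$

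For $T=\infty$ this is rapid variation [2]. They conjectured that (3) is necessary when $C$ is convex and vanishes at infinity.

Later work extended margin maximization to homogeneous networks [8], and to gradient descent with exponential tails [7, 5] or non-oscillating super-polynomial tails [4]. The closest work to ours is that of Ji, Dudík, Schapire and Telgarsky [3], on convex, differentiable, strictly decreasing losses with $p=2$ and $\|z_i\|\le1$. They show that the limit direction, if it exists, has margin at least $\gamma^2/(2n)$. They obtain the order $n^{-1/(\eta+1)}$ for the tail $m^{-\eta}$, and they construct a loss for which the direction does not converge.

Our main result determines $\rho(C)$ itself. For a positive, non-increasing, vanishing loss it reads

$$\rho(C)=\sup\Big\{q\in(0,1):\ \lim_{t\to\infty}\frac{C(qt)}{C(t)}=\infty\Big\},\tag{4}$$

where $\sup\emptyset=0$ throughout. The inequality "$\ge$" follows from the comparison argument of [6]. The new part is the converse. Its difficulty is that a non-convex path can jump, and so might skip the scales at which the loss behaves badly.

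Section 2 proves the general formula, settles the conjecture, and computes $\rho_n$ for convex losses. Section 3 gives examples and section 4 treats several classes.

## 2 An exact formula for the margin guarantee

Call $C:\mathbb R\to[0,\infty)$ *admissible* if it is lower semicontinuous, $C(m)\to0$ as $m\to\infty$, and $\inf_{m\le0}C(m)>0$. Semicontinuity ensures that solutions exist, and the last condition says that errors have a cost.

For a finite list $a=(a_1,\dots,a_n)$ with $\min_ia_i=1$, define

$$C_a(t)=\min_{0\le s\le t}\sum_iC(a_is),\qquad\underline C(t)=\min_{0\le s\le t}C(s).$$

**Theorem 2.1** *Let $C$ be admissible and $1\le p<\infty$.*

**a.** *If $C$ is everywhere positive, then*

$$\rho(C)=\sup\Big\{q\in(0,1):\ \lim_{t\to\infty}\frac{\underline C(qt)}{C_a(t)}=\infty\ \text{ for every list }a\Big\}.\tag{5}$$

*If $C$ is also non-increasing, this is (4).*

**b.** *If $C$ has a zero, let $T_0$ be its smallest zero and let $T_1=\inf\{s:C=0\text{ on }[s,\infty)\}$, possibly infinite. Then $\rho(C)=T_0/T_1$.*

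**Proof** We begin with three lemmas and then treat the two cases. Write $\rho=\rho(C)$.

If all features are multiplied by $b>0$, then $\beta$ is a solution at $\lambda$ exactly when $b\beta$ is a solution for the original sample at $\lambda/b^p$. The fraction $r$ is unchanged. We may therefore work with *normalized* samples, those with $\gamma=1$.

Let $\beta^*$ denote a unit model of maximum margin and $V(\lambda)$ the optimal value in (1). The solution set is nonempty and compact. Let $R^-(\lambda)$ and $R^+(\lambda)$ be the smallest and largest norms in it. Subscripts will indicate the sample.

**Lemma 2.2** *As $\lambda\to0$ we have $V(\lambda)\to0$, and the solutions are eventually nonzero. If $C>0$, then $R^-(\lambda)\to\infty$. For $\mu<\lambda$,*

$$V(\lambda)-V(\mu)\le\lambda R^+(\mu)^p.$$

**Proof** We have $V(\lambda)\le L(s\beta^*)+\lambda s^p$. Let $\lambda\to0$ and then $s\to\infty$ to get $V(\lambda)\to0$. Thus the loss of the solutions tends to zero, whereas $L(0)>0$. If $C>0$, then $L$ has a positive minimum on every closed ball, so the solutions leave every ball. For the last claim, evaluate the objective at $\lambda$ on a solution at $\mu$. ∎

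Since $\inf_{m\le0}C(m)>0$, it also follows that solutions separate the data for small $\lambda$.

The next lemma shows that a margin guarantee ties together the paths of any two samples, even when their regularization parameters differ by an arbitrary fixed factor.

**Lemma 2.3** *For any normalized samples $A,B$ and any $k>0$,*

$$\liminf_{\lambda\to0}\frac{R_A^-(k\lambda)}{R_B^+(\lambda)}\ge\rho.$$

**Proof** Take a positive integer $N$ and put $b=(k/N)^{1/p}$. Form a sample with two disjoint blocks of coordinates. The first block carries $A$. The second carries $N$ copies of $B$, with features multiplied by $b$. At parameter $k\lambda$, the model $(\alpha,\beta/b)$ has objective

$$\big[L_A(\alpha)+k\lambda\|\alpha\|^p\big]+N\big[L_B(\beta)+\lambda\|\beta\|^p\big].$$

The two brackets are minimized separately. Hence there is a solution with $\|\alpha\|=R_A^-(k\lambda)$ and $\|\beta\|=R_B^+(\lambda)$. Its minimal margin is at most $M_A(\alpha)\le\|\alpha\|$.

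The model $(\beta_A^*,\beta_B^*/b)$ shows that the combined sample has $\gamma\ge(1+b^{-p})^{-1/p}$. With $Q=R_A^-(k\lambda)/R_B^+(\lambda)$, the chosen solution therefore satisfies

$$r^p\le\frac{(1+b^{-p})\|\alpha\|^p}{\|\alpha\|^p+b^{-p}\|\beta\|^p}=\frac{(1+b^p)Q^p}{1+b^pQ^p}.\tag{6}$$

It follows that $\rho\le(1+k/N)^{1/p}\liminf_{\lambda\to0}Q$. Since $Q$ does not depend on $N$, we can let $N\to\infty$. ∎

We now convert this information about norms into information about losses.

**Lemma 2.4** *Let $C>0$, let $A,B$ be normalized, and let $0<\sigma\le1$. Suppose that for every $k$ in an unbounded set $\mathcal K\subset(0,\infty)$,*

$$\liminf_{\lambda\to0}\frac{R_X^-(k\lambda)}{R_B^+(\lambda)}\ge\sigma\qquad\text{for both }X=A\text{ and }X=B.\tag{7}$$

*Then for all large $t$ there is a solution $\beta_t$ for $B$, at a parameter tending to zero as $t\to\infty$, such that $\|\beta_t\|<t$ and*

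$$\lim_{t\to\infty}\frac{\min_{\|\alpha\|\le qt}L_A(\alpha)}{L_B(\beta_t)}=\infty\qquad\text{for all }0<q<\sigma.\tag{8}$$

**Proof** Fix $k_0\in\mathcal K$ with $k_0\ge2(2/\sigma)^p$. By (7) with $X=B$, all sufficiently small $\mu$ satisfy

$$R_B^+(\mu/k_0)^p\le(2/\sigma)^pR_B^-(\mu)^p\le(k_0/2)\,R_B^+(\mu)^p.$$

Iterating this inequality and telescoping with lemma 2.2 gives, for small $\mu$,

$$\begin{aligned}V_B(\mu)&=\sum_{j\ge0}\big[V_B(\mu k_0^{-j})-V_B(\mu k_0^{-j-1})\big]\\&\le\sum_{j\ge0}\mu k_0^{-j}(k_0/2)^{j+1}R_B^+(\mu)^p=k_0\,\mu\,R_B^+(\mu)^p.\end{aligned}\tag{9}$$

For $t>R_B^+(1)$, let $\lambda=\lambda(t)$ be the first term of $\frac12,\frac14,\dots$ with $R_B^+(\lambda)\ge t$. It exists by lemma 2.2, and

$$R_B^+(2\lambda)<t\le R_B^+(\lambda).$$

This choice does not require the path to visit norms near $t$. Since $\lambda t^p\le V_B(\lambda)\le L_B(0)$, we have $\lambda\to0$ as $t\to\infty$. Let $\beta_t$ be any solution for $B$ at $2\lambda$. Then $\|\beta_t\|<t$, and for large $t$, (9) gives

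$$L_B(\beta_t)\le2k_0\lambda t^p.$$

Now fix $q<q_1<\sigma$ and $k\in\mathcal K$. By (7) with $X=A$, for large $t$ we have $R_A^-(k\lambda)\ge q_1t$, and so $V_A(k\lambda)\ge k\lambda(q_1t)^p$. Every $\alpha$ with $\|\alpha\|\le qt$ then satisfies

$$L_A(\alpha)\ge V_A(k\lambda)-k\lambda\|\alpha\|^p\ge k\lambda t^p(q_1^p-q^p).$$

The ratio in (8) thus has lower limit at least $k(q_1^p-q^p)/(2k_0)$, and $k$ can be arbitrarily large. ∎

**Proof of case a.:** Let $q$ belong to the set in (5). Given a normalized sample, put $a_i=z_i'\beta^*$. A solution $\hat\beta$ of norm $t$ minimizes $L$ on the ball of radius $t$, so $L(\hat\beta)\le C_a(t)$. As $\lambda\to0$, we have $t\to\infty$ and eventually $M(\hat\beta)>0$. If also $M(\hat\beta)\le qt$, then

$$\underline C(qt)\le C(M(\hat\beta))\le L(\hat\beta)\le C_a(t),$$

which is false for large $t$. Hence $\rho\ge q$.

Conversely, let $0<q<\rho$ and fix a list $a$. In dimension one, let $A$ be the single point $z=1$ and let $B$ consist of the points $z_i=a_i$. Both samples are normalized. By lemma 2.3, lemma 2.4 applies with $\sigma=\rho$. For large $t$ we have $0<\beta_t<t$, so $C_a(t)\le L_B(\beta_t)$. Also $\underline C(qt)\ge\min_{|\alpha|\le qt}L_A(\alpha)$. By (8), $\underline C(qt)/C_a(t)\to\infty$. This proves (5).

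For non-increasing $C$ we have $\underline C(t)=C(t)\le C_a(t)\le nC(t)$, which gives (4).

**Proof of case b.:** The zero set of $C$ is closed and lies in $(0,\infty)$, so $T_0>0$. For the lower bound we may assume $T_1<\infty$. On a normalized sample, $T_1\beta^*$ has zero loss, so every solution has norm at most $T_1$. By lemma 2.2 and semicontinuity, every limit point of solutions as $\lambda\to0$ has zero loss. Its minimal margin is therefore at least $T_0$. Hence $\rho\ge T_0/T_1$.

For the upper bound we may assume $\rho>0$. Take $A$ and $B$ as in case a. Since $C(T_0)=0$, all solutions for $A$ have norm at most $T_0$. Lemma 2.3 gives $\limsup_{\lambda\to0}R_B^+(\lambda)\le T_0/\rho$. A limit point of the solutions for $B$ is then a number $s\in[0,T_0/\rho]$ with $C(a_is)=0$ for all $i$.

The list was arbitrary, so the compact sets

$$\{s\in[0,T_0/\rho]:C(us)=0\},\qquad u\ge1,$$

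have the finite intersection property. They have a common point $s$, necessarily positive, and $C$ vanishes on $[s,\infty)$. Hence $T_1\le T_0/\rho$. This completes the proof of theorem 2.1. ∎

The upper bounds combine only one-dimensional samples. Thus two dictionary functions already suffice to approach the infimum in (2).

**The necessity conjecture**

Setting $\rho(C)=1$ in theorem 2.1 characterizes all admissible margin maximizing losses. For monotone losses, a single sample decides the question.

**Corollary 2.5** *Let $C$ be admissible and non-increasing, and either positive or continuous. The following are equivalent:*

1. *Condition (3) holds for some $0<T\le\infty$.*
2. *$C$ is margin maximizing.*
3. *On the sample $z_1=(1,0)$, $z_2=(0,2)$, every choice of solutions satisfies $r(\hat\beta(\lambda))\to1$ as $\lambda\to0$.*

**Proof** If $C$ is continuous and has a zero, then $T_0=T_1$ and (3) holds with $T=T_0$. All three statements are then true.

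Suppose $C>0$. Then (3) can hold only with $T=\infty$, and statement 1 implies statement 2 by (4). Statement 2 clearly implies statement 3.

The sample in statement 3 is the one built in lemma 2.3 from $A=B=\{1\}$, $N=1$ and $k=2^p$. The right side of (6) is strictly increasing in $Q$ and equals 1 at $Q=1$. So statement 3 gives $\liminf R^-(k\lambda)/R^+(\lambda)\ge1$ for the one-point sample. Since

$$\frac{R^-(k^j\lambda)}{R^+(\lambda)}\ge\prod_{i=0}^{j-1}\frac{R^-(k^{i+1}\lambda)}{R^+(k^i\lambda)},$$

(7) holds with $\sigma=1$ and $\mathcal K=\{k,k^2,\dots\}$. By (8) and monotonicity, $C(qt)/C(t)\to\infty$ for every $0<q<1$. This gives (3). ∎

A convex loss that vanishes at infinity is continuous, nonnegative and non-increasing. It is admissible unless $C(0)=0$, a degenerate case in which every solution is zero. Corollary 2.5 therefore proves the conjecture of [6], for every $p$.

**Samples of a given size**

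An admissible convex loss with a zero has $\rho_n=1$ by theorem 2.1. The next result covers all other admissible convex losses. It does not require the path to converge in direction.

**Theorem 2.6** *Let $C$ be admissible, convex and positive, and let $w=-C'_+$ be minus its right derivative. For every $n\ge2$ and $1\le p<\infty$,*

$$\rho_n(C)=\sup\Big\{q\in(0,1):\ \liminf_{t\to\infty}\frac{w(qt)}{w(ut)}\ge\frac{(n-1)(u-1)}{1-q}\ \text{ for all }u>1\Big\}.\tag{10}$$

**Proof** The function $w$ is positive and non-increasing. At a solution $\hat\beta$ with margins $m_i$, there are weights $w_i\in-\partial C(m_i)$ such that $g=\sum_iw_iz_i$ is a subgradient of $\lambda\|\cdot\|^p$ at $\hat\beta$. By convexity, $w_i\ge w(s)$ for $s\ge m_i$, and $w_i\le w(s)$ for $s<m_i$.

Let $G$ be the set in (10) and let $0<q<1$. It suffices to prove the following two implications.

*If $\rho_n<q$, then $q\notin G$.* There are a normalized sample and a sequence of solutions, with norms $t\to\infty$, along which $m_i/t\to a_i$ for every $i$ and $a_1<q$. Since $t\beta^*$ and $\hat\beta$ have equal penalties,

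$$0\ge g'(t\beta^*-\hat\beta)\ge\sum_iw_i(t-m_i).$$

Along a subsequence, some fixed $j\ne1$ therefore satisfies

$$(n-1)\,w_j\,(m_j-t)\ge w_1\,(t-m_1)>0.$$

Then $m_j>m_1$, so $w_j\le w_1$, and consequently $(n-1)(a_j-1)\ge1-a_1>0$. For $1<u<a_j$ we eventually have $w(qt)\le w_1$ and $w(ut)\ge w_j$. Hence

$$\liminf_{t\to\infty}\frac{w(qt)}{w(ut)}\le\frac{(n-1)(a_j-1)}{1-a_1}.$$

Because $a_1<q$, this violates the inequality in (10) when $u$ is close to $a_j$.

*If $q\notin G$, then $\rho_n\le q$.* There are $u>1$ and $0<\kappa<(n-1)(u-1)/(1-q)$ such that $w(qt)\le\kappa w(ut)$ for arbitrarily large $t$. Choose $H\ge1/(1-q)$ with

$$H\big[(n-1)(u-1)-\kappa(1-q)\big]>\kappa+n-1,$$

and take the sample

$$z_1=(1,-H(1-q)),\qquad z_2=\dots=z_n=(1,H(u-1)).$$

Every model satisfies

$$(u-1)m_1+(1-q)m_2=(u-q)\beta_1.\tag{11}$$

Thus $M(\beta)\le\beta_1\le\|\beta\|$, with equality at $(1,0)$, and $\gamma=1$.

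For one of the above values of $t$, let $\beta$ minimize $L$ subject to $\|\beta\|^p\le t^p$. This convex problem is strictly feasible, so it has a Lagrange multiplier $\lambda\ge0$. Since $L$ has no unconstrained minimizer, $\lambda>0$. So $\beta$ is a solution at $\lambda$ with $\|\beta\|=t$, and $\lambda\le L(0)/t^p\to0$.

It remains to show that $m_1\le qt$. Otherwise (11) gives $m_2<ut$. Writing $\bar w$ for the average of $w_2,\dots,w_n$, we get $w_1\le w(qt)\le\kappa w(ut)\le\kappa\bar w$. Therefore

$$g_2=H\big[(n-1)(u-1)\bar w-(1-q)w_1\big]>(\kappa+n-1)\bar w\ge g_1>0.$$

The numbers $g_2$, $g_1$ and $0$ are subgradients of the same convex function $\lambda|\cdot|^p$ at $\beta_2$, $\beta_1$ and $0$. Hence $\beta_2\ge\beta_1\ge0$. But then $m_1=\beta_1-H(1-q)\beta_2\le0$, a contradiction. ∎

## 3 Examples

**Standard losses**

The exponential, logistic and sigmoid losses have $\rho=1$ by (4). The hinge and ramp losses have $\rho=1$ by case b. So does the step loss $I\{m<1\}$, although it fails (3). The continuity assumption in corollary 2.5 therefore cannot be dropped for losses with a zero.

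**Polynomial tails**

In theorem 2.6, suppose that $w(ct)/w(t)\to c^{-\eta-1}$ for all $c>0$, where $\eta\ge0$. Taking the supremum of $(u-1)u^{-\eta-1}$ over $u>1$ shows that $\rho_n$ is the unique root in $(0,1)$ of

$$\frac{1-q}{q^{\eta+1}}=(n-1)\frac{\eta^\eta}{(\eta+1)^{\eta+1}},\qquad 0^0=1.$$

A convex loss with tail $1/m$ thus has $\rho_n=2/(1+\sqrt n)$, and one with tail $1/\log m$ has $\rho_n=1/n$. For $\eta>0$ this refines the order $n^{-1/(\eta+1)}$ of [3] to an exact value. For pure powers, the analogous worst-case question for resource allocation was studied in [1] as the "price of efficiency".

**Fast decay does not suffice**

Fix $\tau\in[0,1)$ and take $0<t_1<t_2<\cdots$ with $t_{j-1}/t_j\to\tau$. Choose $0<c_j\le2^{-j}e^{-t_j}$ with $c_{j+1}\le c_j/2$ and $c_{j+1}/c_j\to0$. The loss

$$C(m)=\sum_{j\ge1}c_j\,[1-m/t_j]_+$$

is convex and positive, and $C(m)\le e^{-m}$ for $m\ge0$. We claim that $\rho(C)=\tau$.

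If $q<\tau$ and $t_{j-1}\le t<t_j$, then $C(t)\le2c_j$ and $C(qt)\ge c_{j-1}(1-qt_j/t_{j-1})$. So the ratio in (4) diverges. If $q>\tau$, take $t=t_{j-1}/q$. Then $C(qt)\le2c_j$ and $C(t)\ge c_j(1-t_{j-1}/(qt_j))$, so the ratio stays bounded along this sequence.

Every guarantee in $[0,1)$ is thus attained by a convex loss that decays at least as fast as the exponential.

**Non-monotone losses**

The loss $[1-m]_++[1-|m-3|]_+$ has $T_0=1$ and $T_1=4$, so its guarantee is exactly $1/4$. For positive examples, compare

$$e^{-m}+\frac{[\,|\sin m|-\frac14\,]_+}{1+m^2}\qquad\text{and}\qquad e^{-m}+\frac{[\,|\cos m|-\frac14\,]_+}{1+m^2}.$$

Both satisfy $e^{-t}\le\underline C(t)\le e^{\pi-t}$ for large $t$.

For any list $a$, almost periodicity implies that the set of $s$ with $\max_i|\sin(a_is)|\le\frac14$ has bounded gaps. The first loss therefore has $C_a(t)=O(e^{-t})$, and $\rho=1$.

On the other hand, $\max(|\cos s|,|\cos2s|)\ge\frac12$ for every $s$. The second loss therefore has $C_{(1,2)}(t)\ge1/(4+16t^2)$, and $\rho=0$.

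## 4 The multi-class formula

We use the formulation of [6] with $K\ge3$ classes. A model is $\beta=(\beta^{(1)},\dots,\beta^{(K)})$, with $\|\beta\|^p=\sum_k\|\beta^{(k)}\|^p$. An observation of class $y$ has the $K-1$ margins $h(\mathbf x)'(\beta^{(y)}-\beta^{(k)})$, $k\ne y$, and its loss is $C$ evaluated at these margins. Let $M(\beta)$ be the smallest margin in the sample, and define $L$, $\gamma$, $r$ and $\rho$ as before.

**Theorem 4.1** *Let $C:\mathbb R^{K-1}\to[0,\infty)$ be lower semicontinuous, symmetric, and non-increasing in each coordinate. Suppose $\phi(t)=C(t,\dots,t)$ satisfies $\phi(0)>0$ and $\phi(t)\to0$ as $t\to\infty$. Let $1\le p<\infty$.*

**a.** *If $C$ is everywhere positive, then*

$$\rho(C)=\sup\Big\{q\in(0,1):\ \lim_{t\to\infty}\frac{C(qt,ut,\dots,ut)}{\phi(t)}=\infty\ \text{ for all }u\ge1\Big\}.\tag{12}$$

**b.** *If $C$ has a zero, then $\rho(C)=T_0/T_1$, where*

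$$T_0=\inf\{s>0:C(s,v,\dots,v)=0\text{ for some }v\},\qquad T_1=\min\{t:\phi(t)=0\}.$$

**Proof** Lemmas 2.2–2.4 hold with the same proofs, since margins are still linear in the model and the objective still splits over disjoint blocks of features. We need replacements for the one-dimensional samples $A$ and $B$. In the first, only one margin per observation is expensive to increase.

**Lemma 4.2** *For $u\ge1$ and $\epsilon>0$ there is a normalized sample $A$ such that, for all $s>0$,*

$$\min_{\|\alpha\|\le(1+\epsilon)s}L_A(\alpha)\le2C(s,us,\dots,us).$$

**Proof** Put $b=2^{1/p-1}$. Take the feature vector $(b,H)$ with class 1 and $(-b,H)$ with class 2, where $H>0$. The two margins between classes 1 and 2 have average $b(\alpha^{(1)}_1-\alpha^{(2)}_1)$, which is at most $\|\alpha\|$ by Hölder's inequality. So $\gamma\le1$. Now set

$$\alpha^{(1)}=(2^{-1/p}s,\,us/H),\qquad\alpha^{(2)}=(-2^{-1/p}s,\,us/H),\qquad\alpha^{(k)}=0\quad(k>2).$$

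Each observation has one margin equal to $s$ and all others equal to $us+s/2$. The norm is $s(1+2(u/H)^p)^{1/p}$, which is at most $(1+\epsilon)s$ for large $H$. Finally, divide the features by $\gamma$ and multiply $\alpha$ by $\gamma\le1$. ∎

In the second sample, a separating model cannot trade one margin against another.

**Lemma 4.3** *For $\epsilon>0$ there is a normalized sample $B$ such that every separating model satisfies $L_B(\beta)\ge\phi((1+\epsilon)\|\beta\|)$.*

**Proof** Let $B_N$ consist of the vectors in $\{-N,\dots,N\}^K$ that have a unique largest coordinate, each labeled by that coordinate. Let $e_1,\dots,e_K$ be the standard basis. Let $\nu>0$ be the least norm of a model of the form $\beta^{(k)}=e_k+v$, with $v\in\mathbb R^K$. Such models have minimal margin 1 on $B_N$, so the maximum margin of $B_N$ satisfies $\gamma_N\ge1/\nu$.

We claim that for some $N$, every unit model separating $B_N$ has all its margins at the observation $e_1$ bounded by $(1+\epsilon)/\nu$. Otherwise, choose a counterexample for each $N$ and let $\beta$ be a limit point. It has norm 1, and one of its margins at $e_1$ is at least $(1+\epsilon)/\nu$.

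The samples $B_N$ increase with $N$. By homogeneity and density of the rationals,

$$x'(\beta^{(j)}-\beta^{(k)})\ge0\qquad\text{whenever }x\in\mathbb R^K\text{ and }x_j=\max_lx_l.$$

So $\beta^{(j)}-\beta^{(k)}$ is orthogonal to the set $\{x:x_j=x_k=\max_lx_l\}$, which spans the hyperplane $x_j=x_k$. Hence

$$\beta^{(j)}-\beta^{(k)}=c_{jk}(e_j-e_k),\qquad c_{jk}=c_{kj}\ge0.$$

Summing around any three distinct classes shows that all the $c_{jk}$ equal one number $c$. Then $\beta^{(k)}=ce_k+v$ for some $v$, so $1=\|\beta\|\ge c\nu$. All margins at $e_1$ equal $c\le1/\nu$, a contradiction.

Take $N$ as in the claim and divide the features by $\gamma_N$. For a separating model $\beta$, one observation now has all margins at most $(1+\epsilon)\|\beta\|$. Its loss is at least $\phi((1+\epsilon)\|\beta\|)$. ∎

**Proof of case a.:** Let $q$ belong to the set in (12). On a normalized sample, let $u\ge1$ bound all margins of all unit models. A solution with norm $t$ and minimal margin at most $qt$ satisfies

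$$C(qt,ut,\dots,ut)\le L(\hat\beta)\le L(t\beta^*)\le n\phi(t).$$

This is impossible for large $t$, so $\rho\ge q$.

Conversely, let $0<q<\rho$, $\epsilon>0$ and $u\ge1$. Take $A$ and $B$ from lemmas 4.2 and 4.3, and apply lemmas 2.3 and 2.4. Since $\rho>0$, the solutions $\beta_t$ eventually separate $B$. Thus (8) gives

$$\frac{C(s,us,\dots,us)}{\phi((1+\epsilon)t)}\to\infty,\qquad s=\frac{qt}{1+\epsilon}.$$

As $u\ge1$ is arbitrary, $q/(1+\epsilon)^2$ belongs to the set in (12). Let $q\nearrow\rho$ and $\epsilon\to0$.

**Proof of case b.:** For the lower bound we may assume $T_0>0$. On a normalized sample, all solutions have norm at most $T_1$. Their limit points have zero loss, and hence minimal margin at least $T_0$. So $\rho\ge T_0/T_1$.

For the upper bound, assume $\rho>0$ and fix $s>T_0$ and $\epsilon>0$. Choose $u\ge1$ with $C(s,us,\dots,us)=0$, and take $A$ and $B$ from the two lemmas. Sample $A$ has a zero-loss model of norm at most $(1+\epsilon)s$, so lemma 2.3 gives

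$$\limsup_{\lambda\to0}R_B^+(\lambda)\le(1+\epsilon)s/\rho.$$

The solutions for $B$ eventually separate it, so $\phi((1+\epsilon)R_B^+(\lambda))\le V_B(\lambda)\to0$. Therefore $T_1\le(1+\epsilon)^2s/\rho$. Let $s\searrow T_0$ and $\epsilon\to0$. ∎

### 4.1 Consequences for multi-class losses

For positive losses, the sufficient condition of [6, Theorem 4.1] is that

$$\frac{C((1-\epsilon)t,u_1t,\dots,u_{K-2}t)}{C(t,v_1t,\dots,v_{K-2}t)}\to\infty\qquad\text{for all }\epsilon>0\text{ and all }u_j,v_j\ge1.$$

By monotonicity, this holds exactly when the right side of (12) equals 1. The condition is therefore also necessary for the positive losses of theorem 4.1.

The multi-class logistic loss and the sum of hinge losses both have $\rho=1$. In contrast, fix $0<\tau<1$, let $\bar m$ be the mean of the $K-1$ margins, and consider

$$C(\mathbf m)=e^{-\bar m}+\sum_je^{-m_j/\tau}.$$

Here $\phi(t)\sim e^{-t}$. The numerator in (12) is at least $e^{-qt/\tau}$, and is asymptotic to it when $u$ is large. So this smooth, convex sum of exponentials guarantees exactly the fraction $\tau$ of the maximum margin.

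## 5 Discussion

For a positive monotone loss, formula (4) has a simple reading. The loss guarantees a fraction $q$ when shrinking a large margin by that factor costs more than any fixed number of observations can repay, and it guarantees no more than this. The overall speed of decay does not determine the answer, and neither does the choice of $p$.

These results concern global minimizers and worst-case samples. They do not say what a descent method finds for a non-convex loss. The extremal samples may also have feature vectors that are long relative to their margin, so better guarantees may hold when that ratio is bounded. Finally, theorem 2.6 relies on convexity, and we have not determined $\rho_n$ for general non-convex losses.
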